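# The Edge of Stability of Stochastic Gradient Descent: A First-Moment Threshold and the Catapult Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-batch gradient descent on the Edge of Stability is modeled by the central flow, a gradient flow constrained to sharpness at most $2/\eta$. For stochastic gradient descent (SGD), both the location of the edge and the motion along it have remained open. We answer both questions for SGD with a weak regularizer, such as weight decay, near a manifold of interpolating minimizers. The learning rate and batch size are fixed, and the manifold has any dimension and codimension. The edge is the set where the *first moment* of the linearized dynamics is critical. It lies strictly between the mean-square and almost-sure stability thresholds. Every subsequential limit of SGD, as the regularization vanishes, follows gradient flow on the stable side of this edge and is corrected only by jumps. Thus the continuous correction of the central flow is absent. Under an aperiodicity condition we also identify the law of the jumps. For a product loss, we prove convergence for all time to a unique random sawtooth.

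## 1 Introduction

During full-batch training with learning rate $\eta$, the sharpness typically rises to $2/\eta$ and stays there (Cohen et al., 2021). Near a manifold of minimizers, this Edge of Stability (EoS) has a geometric explanation. The iterates oscillate in a normal direction, and the oscillation pushes them along the manifold toward lower sharpness (MacDonald et al., 2025; Gan, 2026). Balancing this push against a slow sharpening force gives the central flow (Cohen et al., 2025; Berthier, 2026).

Most networks, however, are trained with minibatches. The normal dynamics is then a product of random matrices, and each moment of that product has its own stability threshold. The literature mainly uses the mean-square threshold or the almost-sure threshold. Linear analysis cannot tell which threshold stops the nonlinear algorithm, or what happens once it is reached.

We study these questions for the objective $\mathcal L+\varepsilon R$ as $\varepsilon\to0$, over the order $1/\varepsilon$ steps in which $R$ moves the iterates along the minimizers of $\mathcal L$. This is the regime in which Berthier (2026) formally derives the central flow, except that we sample $\mathcal L$ by minibatches. The minibatch noise is not assumed small.

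We make three contributions.

- **The edge.** Let $\rho_1$ be the growth rate of the expected norm of the linearized normal dynamics. We prove that SGD is confined to $\{\rho_1\le1\}$ and follows unconstrained gradient flow in $\{\rho_1<1\}$. In particular, crossing the mean-square threshold has no effect on the limit.
- **The dynamics.** We prove that the whole correction to gradient flow is a sum of jumps, each produced by loss spikes. Under an aperiodicity condition, we express the jump law in terms of unregularized SGD. We call the resulting process the *catapult flow*.
- **Networks and a solved example.** For least squares with weight decay, we reduce the standing assumptions to mild conditions on the network Jacobian. For a loss of the form $f(uv)$, we determine the limit completely.

The general theorem describes subsequential limits, up to the exit from a bounded region. We do not prove uniqueness of the limit in general.

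## 2 Related Work

**Edge of Stability.** Gan (2026), our starting point, studies a flip bifurcation normal to a Morse–Bott manifold together with a tangent drift. MacDonald et al. (2025) and MacDonald and Vidal (2026) prove convergence results in related settings. Self-stabilization is due to Damian et al. (2023) and the central flow to Cohen et al. (2025). These analyses are full-batch.

**Stability of SGD.** Wu et al. (2018), Ma and Ying (2021), and Mulayoff and Michaeli (2024) study linear stability in the second and higher moments. Cai et al. (2026) use the mean-square criterion for language models. Chemnitz and Engel (2024) prove that the Lyapunov exponent decides which regular minimizers unregularized SGD can converge to. We borrow from them the use of moment Lyapunov exponents and the connectivity condition on the tangent kernel. Andreyev and Beneventano (2024) propose batch sharpness as an empirical criterion. Liao et al. (2026) extend self-stabilization to SGD around a projected gradient trajectory.

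**Spikes and heavy tails.** Zhu et al. (2024) connect loss spikes in SGD with catapults. Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) apply the theory of Kesten (1973) to SGD. The closest work is Gess and Heydecker (2026). For a shallow network with scalar input, they show that spikes have polynomial probability, governed by the exponent $\kappa$ below, and that spikes dominate the reduction of curvature. Their model has no slow force returning the iterates to instability. That force is what selects an edge here.

**Tools.** Lemma 3.1 adapts known arguments on irreducible matrix families (Protasov, 1997; Feng, 2009). Lemma 3.2 uses the Choquet–Deny argument (Feller, 1971); related results appear in Guivarc'h and Le Page (2016). The two-clock description of a constrained process follows Kurtz (1990). We prove the versions we need.

## 3 Moment Stability

Let $\xi$ range over a finite set, each value having positive probability. Let $H_\xi$ be positive semidefinite operators on a Euclidean space $N$ of dimension at most $d$, with $H=\mathbb EH_\xi\succ0$. Throughout this section the family is

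- *irreducible*: only $0$ and $N$ are invariant under every $H_\xi$;
- *nondegenerate*: some $H_\xi$ has an eigenvalue outside $\{0,2/\eta\}$.

Put $A_\xi=I-\eta H_\xi$. Let $\Gamma$ be the set of finite products of these operators, including $I$. For independent draws $\xi_1,\xi_2,\dots$, let $\Pi_n=A_{\xi_n}\cdots A_{\xi_1}$ and define
$$
\rho_p=\lim_{n\to\infty}\big(\mathbb E\|\Pi_n\|^p\big)^{1/n},\qquad \kappa=\sup\{p>0:\rho_p<1\},
$$
with $\sup\emptyset=0$. Mean-square stability means $\rho_2<1$. Almost-sure stability, meaning a negative Lyapunov exponent, is equivalent to $\kappa>0$. Call a function $G$ *harmonic* if $\mathbb EG(A_\xi x)=G(x)$ for all $x$.

**Lemma 3.1.** The rate $\rho_p$ is continuous in $p$ and in the operators, and
$$
c\rho_p^n|x|^p\le\mathbb E|\Pi_nx|^p,\qquad \rho_p^n\le\mathbb E\|\Pi_n\|^p\le C\rho_p^n. \tag{1}
$$
Suppose $0<\kappa<\infty$. Then $\rho_p-1$ has the sign of $p-\kappa$. Moreover, there is an even, $\kappa$-homogeneous harmonic function $e$, with maximum $1$ on the unit sphere, such that for $0<\gamma\le\min(\kappa,1)$,
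$$
e(x)\ge c|x|^\kappa,\qquad |e(x)-e(x')|\le C|x-x'|^\gamma(|x|+|x'|)^{\kappa-\gamma}. \tag{2}
$$
If $\kappa=1$, then $e$ is a norm. All constants are locally uniform in $p$ and the operators.

**Aperiodicity.** An operator is *proximal* if it has a simple eigenvalue whose modulus is positive and exceeds that of all other eigenvalues. The family is *aperiodic* if these moduli, over the proximal elements of $\Gamma$, generate a dense subgroup of $(0,\infty)$. This is the usual non-lattice condition of renewal theory. It is automatic if $\dim N\ge2$, the $A_\xi$ are invertible, $\Gamma$ contains a proximal element, and no finite union of nonzero proper subspaces is invariant (Guivarc'h and Urban, 2005).

**Lemma 3.2.** Suppose the family is aperiodic and $0<\kappa\le1$. Let $G$ be harmonic with $G(0)=0$. Suppose that for every $\delta>0$ there is $C_\delta$ such that
$$
|G(x)-G(x')|\le\delta(|x|+|x'|)^\kappa+C_\delta|x-x'|^\kappa. \tag{3}
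$$
Then $G$ is a multiple of $e$.

**Comparison with $2/\eta$.** First-moment stability implies the classical sharpness bound, and the equality case is rigid.

**Proposition 3.3.** If $\rho_1\le1$, then $\lambda_{\max}(H)\le2/\eta$. Suppose $\rho_1=1$ and the top eigenvalue of $H$ is simple, with unit eigenvector $v$. Then $\lambda_{\max}(H)=2/\eta$ if and only if $(-1)^n\langle v,\Pi_nv\rangle\ge0$ for every $n$ and every sequence of draws.

So if even one batch sequence breaks the period-two sign pattern, the sharpness on the first-moment edge is strictly below $2/\eta$.

## 4 Application to Stochastic Gradient Descent

Let the batch losses $\mathcal L_\xi:\mathbb R^d\to[0,\infty)$ and the regularizer $R:\mathbb R^d\to\mathbb R$ be smooth, and put $\mathcal L=\mathbb E\mathcal L_\xi$. We study
$$
\theta_{k+1}=\theta_k-\eta\nabla\mathcal L_{\xi_{k+1}}(\theta_k)-\eta\varepsilon\nabla R(\theta_k). \tag{4}
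$$
Step $k$ corresponds to *training time* $\eta\varepsilon k$.

### 4.1 Simple Case

This subsection is heuristic and is not used in the proofs. With one normal coordinate and a frozen base point, (4) reduces to $x_{k+1}=A_{\xi_{k+1}}x_k+\varepsilon b$. The regularizer keeps $|x_k|$ at a floor of order $\varepsilon$. Since $|\Pi_nx|^\kappa$ is a martingale, a climb from the floor to order one has probability about $\varepsilon^\kappa$. One unit of training time therefore contains about $\varepsilon^{\kappa-1}$ large spikes, which points to the threshold $\kappa=1$.

A spike of amplitude $r$ moves the base point by about $r^2$ and has relative frequency $r^{-\kappa}$. Since $\kappa<2$ at the threshold, the large spikes should carry all of the displacement.

### 4.2 General Case

Fix a bounded open set $\Omega$, and let $\tau$ be the first $k$ with $\theta_k\notin\Omega$. Suppose the zeros of $\mathcal L$ in a neighborhood of $\overline\Omega$ form a smooth embedded manifold $\mathcal M$. Write $K=\mathcal M\cap\overline\Omega$.

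For $z\in\mathcal M$, let $P_z$ project onto the normal space $N_z$, and let $H_\xi(z)=\nabla^2\mathcal L_\xi(z)$. These Hessians vanish on $T_z\mathcal M$. Their restrictions to $N_z$ define $\rho_p(z)$, $\kappa(z)$, $e_z$, and aperiodicity of $z$.

**Assumption 4.1.** Conditions 1–4 hold at every $z\in\mathcal M$, and $\Omega$ satisfies condition 5.

1. **Morse–Bott.** $\ker\nabla^2\mathcal L(z)=T_z\mathcal M$.
2. **Mixing.** The family $H_\xi(z)$ is irreducible and nondegenerate on $N_z$.
3. **Forcing.** No $x\in N_z$ satisfies $H_\xi(z)x+P_z\nabla R(z)=0$ for all $\xi$.
4. **Almost-sure stability.** $\kappa(z)>0$.
5. **No traps.** From each point of $\overline\Omega\setminus\mathcal M$, some batch sequence makes (4), with $\varepsilon=0$, leave $\overline\Omega$ or accumulate at a point of $K$ where $\rho_1<1$.

Conditions 4 and 5 only restrict the choice of $\Omega$; see Proposition 4.6. No spectral gap or sign of the first Lyapunov coefficient is assumed. Condition 3 excludes full-batch gradient descent.

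The *edge* is the set $\{\rho_1=1\}$. We also write $U=\{z\in K:\rho_1(z)\ge1\}$. The first estimate controls the normal dynamics over the whole run.

**Lemma 4.2.** Let $D_k=\varepsilon+\operatorname{dist}(\theta_k,\mathcal M)$ and $\tau_T=\tau\wedge\lceil T/(\eta\varepsilon)\rceil$. For every $p>1$ and $T>0$, uniformly for small $\varepsilon$,
$$
\mathbb E\sum_{k<\tau_T}D_k^p\le C_{p,T}.
$$
Every compact subset of $K\cap\{\rho_1>1\}$ has a neighborhood in $\mathbb R^d$ in which the expected number of steps before $\tau_T$ is $o(1/\varepsilon)$.

Next we describe one catapult. Run (4) with $\varepsilon=0$, and define the *clearance* $\omega=\inf_k\operatorname{dist}(\theta_k,\Omega^c)$. On $\{\omega>0\}$ the iterates converge almost surely to some $\theta_\infty\in K$ (Lemma A.2). Let $E=(\mathbb R^d\setminus\{0\})\times(0,\infty)$, and extend functions on $E$ by zero.

**Proposition 4.3.** For every aperiodic $z\in U$, there is a Radon measure $\nu_z$ on $E$ such that, for all $\varphi\in C_c(E)$,
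$$
\nu_z(\varphi)=\lim_{\substack{z'\to z,\ x\to0\\ z'\in\mathcal M,\ 0\ne x\in N_{z'}}}\frac{\mathbb E\big[\varphi(\theta_\infty-z',\omega)\mid\theta_0=z'+x\big]}{e_{z'}(x)}.
$$

After normalization, a catapult forgets the size and direction of the perturbation that started it. The measure $\nu_z$ does not depend on $R$.

One catapult may land on the unstable side and trigger others in zero training time. To resolve such cascades, we use a clock $a$ that adds the training time $\mathsf t_a$ to a *catapult time* $\ell_a$.

**Theorem 4.4 (Catapult flow).** Suppose Assumption 4.1 holds and $\theta_0=z_0\in\mathcal M\cap\Omega$, with $\rho_1(z_0)<1$. Every sequence $\varepsilon\to0$ has a subsequence for which the following holds.

There are a lifetime $\zeta\in[0,\infty]$, a càdlàg process $Y$ in $K$ stopped at $\zeta$, and continuous nondecreasing processes $\mathsf t,\ell\ge0$ with $\mathsf t_a+\ell_a=a\wedge\zeta$. For $t<\mathsf t_\zeta$, put $a(t)=\inf\{a:\mathsf t_a>t\}$ and $Z_t=Y_{a(t)}$. On a common probability space, for every $T$,
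$$
\eta\varepsilon\tau\to\mathsf t_\zeta\ \text{ in }[0,\infty],\qquad \int_0^{T\wedge\eta\varepsilon\tau\wedge\mathsf t_\zeta}\big|\theta_{\lfloor t/(\eta\varepsilon)\rfloor}-Z_t\big|\,dt\to0,
$$
both in probability. The limit has three properties.

1. **Motion.** Almost surely $\sum_{b\le a}|\Delta Y_b|^\alpha<\infty$ for all $a$ and all $\alpha>1/2$, and
$$
Y_a=z_0-\int_0^a\nabla_{\mathcal M}R(Y_b)\,d\mathsf t_b+\sum_{b\le a}\Delta Y_b.
$$
2. **Threshold.** The measure $d\mathsf t$ is carried by $\{\rho_1(Y)\le1\}$, and $d\ell$ by $\{\rho_1(Y)\ge1\}$. Every jump starts in $U$. If $\zeta<\infty$, then $Y_\zeta\in U\cup\partial\Omega$. Otherwise $\mathsf t_\zeta=\infty$.
3. **Jump law.** Suppose that, almost surely, $Y$ is aperiodic $d\ell$-almost everywhere. This holds if all points of $U$ are aperiodic. Mark each jump with its limiting clearance $\omega_b$. Then, for every $\varphi\in C_c(E)$,
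$$
\sum_{b\le a}\varphi(\Delta Y_b,\omega_b)-\int_0^a\nu_{Y_b}(\varphi)\,d\ell_b
$$
is a martingale.

**Corollary 4.5.** Almost surely, for all $t<\mathsf t_\zeta$,
$$
Z_t=z_0-\int_0^t\nabla_{\mathcal M}R(Z_u)\,du+\sum_{u\le t}\Delta Z_u,\qquad \rho_1(Z_t)\le1,\qquad \Delta Z_t\ne0\Rightarrow\rho_1(Z_{t-})=1.
$$

In particular, a continuous limit path must be the unconstrained gradient flow. If that flow crosses the edge, SGD must jump or leave $\Omega$. By Lemma 3.1, every point of the edge is strictly unstable in mean square and strictly stable almost surely.

The assumptions can be checked for neural networks.

**Proposition 4.6.**

(i) Let $\psi_1(\theta),\dots,\psi_n(\theta)$ be the outputs of a smooth network on the training set. Use the averaged loss $\frac12(\psi_i-y_i)^2$, uniformly random batches of size $2\le b<n$, and $R=\frac12|\theta|^2$. Let $z$ interpolate the data, and put $g_i=\nabla\psi_i(z)$. Suppose the $g_i$ are linearly independent, the graph with edges $\{\langle g_i,g_j\rangle\ne0\}$ is connected, and some $\langle g_i,z\rangle\neq0$. Then conditions 1–3 hold at $z$.

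(ii) Let $F$ be a compact set of minimizers satisfying conditions 1–3 and $\rho_1\le1$. Then Assumption 4.1 holds for every sufficiently small neighborhood $\Omega$ of $F$.

For a homogeneous network of positive degree with a nonzero label, the last hypothesis in (i) follows from Euler's identity.

## 5 Illustrative Example

Consider a minibatch version of the product losses discussed by Gan (2026):
$$
\mathcal L_\xi(u,v)=\tfrac\xi2(uv)^2,\qquad R(u,v)=u-v,\qquad \eta=1,
$$
with $\xi$ uniform on $\{0.9,1\}$. Along the minimizers $\{u=0,\ v>0\}$, the regularizer increases $v$ at unit speed. The normal multiplier is $1-\xi v^2$, and the three thresholds are distinct.

| Criterion | Critical value of $v^2$ |
|---|---|
| Mean square | $380/181$ |
| First moment | $v_*^2=40/19$ |
| Almost sure | $19/9$ |

**Theorem 5.1.** Start at $(0,v_0)$ with $\sqrt{15/8}\le v_0<v_*$, and put $t_*=v_*-v_0$. As $\varepsilon\to0$, the path $\theta_{\lfloor t/\varepsilon\rfloor}$ converges in law to $(0,v(t))$, in the topology of convergence in measure on bounded intervals. Here $v(t)=v_0+t$ for $t\le t_*$, and
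$$
v(t)=v_0+t-S\big(\inf\{l:S(l)>t-t_*\}\big)\qquad\text{for }t>t_*.
$$
The process $S$ is a nonzero driftless subordinator. Its Lévy measure is the image of $\nu_{(0,v_*)}$ under $(\Delta,\omega)\mapsto|\Delta|$.

The central flow would come to rest at $v_*$. SGD instead falls by random amounts that do not vanish with $\varepsilon$, climbs back, and repeats this forever.

## 6 Conclusion

With a weak regularizer near interpolating minimizers, SGD meets its edge of stability at the first moment, and jumps replace the continuous force of the central flow.

Several questions remain. We have not proved that the properties in Theorem 4.4 determine a unique process in general. Catapults need not move toward stability, so a cascade may leave $\Omega$ in zero training time. The theorem gives no rate in $\varepsilon$, and the heuristic of Section 4.1 suggests that convergence is slow. Finally, whether the flow of $R$ reaches the edge depends on the model.

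## Impact Statement

The results are mathematical, and we foresee no direct societal risk from them.

## A Proofs

### A.1 Preliminaries

Constants $c,C>0$ may change between lines and do not depend on $\varepsilon$. We write $\mathbb E_k$ for expectation given the first $k$ batches. Put $s(\theta)=\operatorname{dist}(\theta,\mathcal M)$ and $s_k=s(\theta_k)$, so that $D_k=\varepsilon+s_k$.

Let $\pi$ be the nearest-point projection onto $\mathcal M$. Let $\Phi$ be a smooth, compactly supported map equal to $\pi$ near $K$. The field $g=(d\Phi)\nabla R$ equals $\nabla_{\mathcal M}R$ on $K$. On a neighborhood of $\overline\Omega$ we have $|\theta-\Phi(\theta)|\le Cs(\theta)$ and
$$
|\theta_{k+j}-\theta_k|+D_{k+j}\le C_mD_k\quad(j\le m), \tag{5}
$$
$$
\Phi(\theta_{k+1})-\Phi(\theta_k)=-\eta\varepsilon g(\theta_k)+O(D_k^2). \tag{6}
$$
Estimate (5) holds because $\nabla\mathcal L_\xi$ vanishes on $\mathcal M$. Estimate (6) follows from Taylor's formula and $d\pi(z)H_\xi(z)=(I-P_z)H_\xi(z)=0$.

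For an integrable adapted sequence $V$ and a bounded stopping time $\sigma$, telescoping gives
$$
\mathbb E\sum_{k<\sigma}(\mathbb E_kV_{k+m}-V_k)=\mathbb E\sum_{j<m}(V_{\sigma+j}-V_j). \tag{7}
$$

### A.2 Proof of Lemma 3.1

By irreducibility, the images of a unit vector $x$ under products of length at most $d$ span $N$. Compactness gives $\|M\|\le C\max_B|MBx|$ for every operator $M$, with $B$ ranging over these products. Each such product has positive probability, so
$$
\mathbb E\|\Pi_n\|^p\le C\sum_{j\le d}\mathbb E|\Pi_{n+j}x|^p\le C\,\mathbb E|\Pi_nx|^p.
$$
The sequence $a_n=\mathbb E\|\Pi_n\|^p$ is submultiplicative, and $b_n=\min_{|x|=1}\mathbb E|\Pi_nx|^p$ is supermultiplicative. Hence $b_n\le\rho_p^n\le a_n\le Cb_n$. This proves (1). It also shows that $a_n^{1/n}\to\rho_p$ locally uniformly, which proves continuity.

Since $\Gamma$ is closed under transposition, the spanning argument applies on both sides. For fixed nonzero $v,v'$ it gives
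$$
\rho_1^n\le C\sum_{j\le2d}\mathbb E|\langle v',\Pi_{n+j}v\rangle|. \tag{8}
$$

Now let $0<\kappa<\infty$. Continuity gives $\rho_\kappa=1$. By (1), the functions $n^{-1}\sum_{j<n}\mathbb E|\Pi_jx|^\kappa$ satisfy (2) uniformly in $n$. They are harmonic up to $O(|x|^\kappa/n)$. A normalized Arzelà–Ascoli limit is the required $e$. For $\kappa=1$ it is a limit of norms.

We claim that $e$ is not constant on $\Gamma x$ for any $x\ne0$. Otherwise this orbit is bounded and bounded away from zero. It spans $N$, so $\Gamma$ is bounded, and symmetry gives $\|A_\xi\|\le1$. Take $y$ of least norm in the orbit closure. Then $|By|=|y|$ for all $B\in\Gamma$. A symmetric contraction $A$ with $|Aw|=|w|$ satisfies $A^2w=w$. Since $\Gamma y$ spans $N$, every $A_\xi^2=I$, contradicting nondegeneracy.

By compactness, there is $m$ such that, for every unit $x$, the martingale $e(\Pi_nx)$ can change value within $m$ steps. So $e(\Pi_mx)$ is not almost surely constant. For $p>\kappa$, strict Jensen and compactness give
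$$
\mathbb Ee(\Pi_mx)^{p/\kappa}\ge(1+c)e(x)^{p/\kappa}.
$$
For $p<\kappa$ they give the reverse inequality with $1-c$. Iteration determines the sign of $\rho_p-1$. ∎

### A.3 Proof of Lemma 3.2

**Homogeneity.** Let $B$ be the square of a proximal element of $\Gamma$, with dominant eigenvalue $\lambda>0$. Then $\lambda^{-n}B^n\to Q=v\langle v',\cdot\rangle\neq0$. Put $\tilde G(x)=\lambda^{-\kappa}G(\lambda x)-G(x)$, and suppose that $\mu=\sup\tilde G/e>0$.

The rescalings $t^{-\kappa}G(t\,\cdot)$ are harmonic and satisfy (3) with the same constants. Rescale along a maximizing sequence and pass to a locally uniform limit. We may thus assume that $\tilde G\le\mu e$, with equality at a unit vector $x_*$. The nonnegative harmonic function $\mu e-\tilde G$ then vanishes on $\Gamma x_*$.

Choose $y\in\Gamma x_*$ with $Qy\ne0$. By (3),
$$
\lambda^{-n\kappa}\tilde G(\lambda^nQy)=\lambda^{-n\kappa}\tilde G(B^ny)+o(1)\to\mu e(Qy)>0.
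$$
The left side is the increment of the bounded sequence $\lambda^{-n\kappa}G(\lambda^nQy)$, a contradiction. The same argument applies to $-G$, so $\tilde G=0$. By aperiodicity and continuity, $G$ is positively $\kappa$-homogeneous.

**A change of sign.** Some $B'\in\Gamma$ has $\langle v',B'v\rangle<0$. Otherwise
$$
c_n:=\langle v',(I-\eta H)^nv\rangle=\mathbb E|\langle v',\Pi_nv\rangle|\ge0.
$$
By (8) and $\rho_1\ge1$, the series $\sum c_nt^n$ has radius of convergence in $(0,1]$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. So $I-\eta H$ has an eigenvalue at least $1$, contradicting $H\succ0$.

**Constancy.** The set where $G/e$ is maximal, together with $0$, is closed and invariant under positive scalars. Harmonicity makes it invariant under $\Gamma$, and hence under $Q$. By irreducibility it contains $v$ or $-v$. Applying $QB'$ shows that it contains both. The same holds for the set where $G/e$ is minimal, so the maximum equals the minimum. ∎

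### A.4 Proof of Proposition 3.3

Since $\mathbb E\Pi_n=(I-\eta H)^n$, we have $\rho_1\ge\eta\lambda_{\max}-1$. This proves the first claim.

Under the sign condition, $\mathbb E|\langle v,\Pi_nv\rangle|=(\eta\lambda_{\max}-1)^n$. Then (8) gives $\rho_1\le\eta\lambda_{\max}-1$, so $\eta\lambda_{\max}=2$.

Conversely, suppose $\eta\lambda_{\max}=2$, and let $\mu=\max\langle v,x\rangle/e(x)>0$. The function $\mu e-\langle v,\cdot\rangle$ is nonnegative, convex, and harmonic for the family $-A_\xi$. Its zero set is therefore a nonzero closed convex cone invariant under each $-A_\xi$, and so under their mean $\eta H-I$. The powers of this mean converge to $v\langle v,\cdot\rangle$. Hence the cone contains $v$, and with it every $(-1)^n\Pi_nv$. On the cone, $\langle v,\cdot\rangle=\mu e\ge0$. ∎

### A.5 Drift inequalities

**Lemma A.1.** Let $F\subset\mathcal M$ be compact and $q>0$. In each case below there are an integer $m$ and a bounded neighborhood $O$ of $F$ in $\mathbb R^d$ such that the inequality holds for $\theta_k\in O$ and all small $\varepsilon\ge0$.

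(i) If $\rho_q<1$ on $F$, then $\mathbb E_kD_{k+m}^q\le\frac12D_k^q+C\varepsilon^q$.

(ii) If $\rho_q>1$ on $F$, then $\mathbb E_kD_{k+m}^q\ge2D_k^q$.

*Proof.* Put $z=\pi(\theta_k)$ and $x=\theta_k-z$. Let $X_j$ start at $x$ and evolve under the affine maps $T_\xi y=A_\xi(z)y-\eta\varepsilon P_z\nabla R(z)$, with the same batches as SGD. We have $s(\theta)=|P_z(\theta-z)|+O(|\theta-z|^2)$. With Taylor's formula and (5), this gives
$$
D_{k+m}=\varepsilon+|X_m|+O_m(D_k^2).
$$
For fixed $m$, therefore, $\mathbb E_kD_{k+m}^q=G_m(x)+o(D_k^q)$ as $D_k\to0$, where $G_m(x)=\mathbb E(\varepsilon+|X_m|)^q$.

By (1), $G_m(x)\le C\rho_q^m|x|^q+C_m\varepsilon^q$. Choosing $m$ large, and then $O$ and $\varepsilon$ small, proves (i).

For (ii), observe that $\mathbb P(\xi)G_m(T_\xi x)\le G_{m+1}(x)\le CG_m(x)$. The affine chains started at $x$ and $T_\xi x$ differ by $\Pi_m(x-T_\xi x)$. So (1) gives
$$
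G_m(x)\ge c\rho_q^m\max_\xi|x-T_\xi x|^q,
$$
with $c$ independent of $m$. By conditions 1 and 3, the linear map $(x,\varepsilon)\mapsto(H_\xi x+\varepsilon P_z\nabla R)_\xi$ is injective. Hence $\max_\xi|x-T_\xi x|\ge cD_k$, and we conclude as before. ∎

In case (i), let $\sigma$ be a bounded stopping time no later than the exit from $O$. Then (5) and (7) give
$$
\mathbb E\sum_{k\le\sigma}D_k^q\le C(D_0^q+\varepsilon^q\mathbb E\sigma). \tag{9}
$$

Say that a run *finishes* when $s_k\le\sqrt\varepsilon$ for the first time. For $\varepsilon=0$, convergence to a point of $\mathcal M$ also counts as finishing. Before the finish, $\varepsilon^q\le\varepsilon^{q/2}D_k^q$, so the last term of (9) can be absorbed. If $\sigma$ is the time of finishing or leaving $O$, monotone convergence gives
$$
\mathbb E\sum_{k\le\sigma}D_k^q\le CD_0^q. \tag{10}
$$

From now on, fix $\gamma\in(0,1)$ with $\rho_\gamma<1$ on $K$, using condition 4. Each step has length at most $CD_k^\gamma$. By (10) and Markov's inequality, for every $h>0$ and every start in a fixed neighborhood of $K$,
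$$
\mathbb P(\text{the run finishes with path length at most }h)\ge1-C_hD_0^\gamma. \tag{11}
$$
For $\varepsilon=0$, iterating (i) also gives
$$
\mathbb E\big[s_n^\gamma;\ \theta_0,\dots,\theta_n\in O\big]\le Ce^{-cn}. \tag{12}
$$

The *record* of a finished run consists of its endpoint $\Phi(\theta)$, its clearance, and its height $\sup_ks_k$, all taken up to the finish.

**Lemma A.2.** For small $\varepsilon\ge0$, a run from $\Omega$ almost surely finishes or leaves $\Omega$.

Use the same batches for a run from $\theta\in\overline\Omega$ with parameter $0$ and a run from $\theta'$ with parameter $\varepsilon$. Fix $h>0$. As $\varepsilon+|\theta-\theta'|\to0$, with probability tending to one uniformly in $\theta$, either both runs leave $\Omega$, or both finish with records within $h$ of each other.

*Proof.* Fix $\delta>0$. By condition 5 and compactness, each point of $\overline\Omega$ is taken out of $\overline\Omega$, or into $\{s<\delta\}$, by a batch sequence of uniformly bounded length. This persists for small $\varepsilon$. The first time $\sigma$ at which either event occurs therefore has a uniform geometric tail.

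With (11), the probability of finishing or leaving is bounded below from every start. Lévy's zero–one law gives the first claim.

For the second claim, define $\sigma$ by the unregularized run. The two runs are uniformly close over any bounded number of steps, hence up to $\sigma$ with probability tending to one. In particular, neither finishes earlier. If the first run is outside $\overline\Omega$ at $\sigma$, replace $\sigma$ by the first time it enters $\{s<\delta\}$ or is at distance more than $\delta'$ from $\overline\Omega$. For small $\delta'>0$, the same compactness argument gives this time a uniform geometric tail. If the run is then at distance more than $\delta'$, both runs have left $\Omega$. Otherwise apply (11) to both runs, with $h$ replaced by a small multiple of $h$. The failure probability is at most $C_h\delta^\gamma+o(1)$, and $\delta$ is arbitrary. ∎

### A.6 Proof of Lemma 4.2

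**Step 1: large steps are few.** We show that, for every $r>0$,
$$
\mathbb E\#\{k<\tau_T:s_k\ge r\}\le C_{r,T}. \tag{13}
$$
Let $z\in K$ have $\rho_1(z)<1$, and choose $q\in(1,2)$ with $\rho_q(z)<1$. Let $O$ be a ball about $z$, of radius less than $r$, on which Lemma A.1(i) holds. Stop at the exit from $O$ or after $\lceil h/\varepsilon\rceil$ steps, and call this time $\sigma$.

By (9), $\sum_{k\le\sigma}D_k^q$ is small in expectation when $\varepsilon$ and $|\theta_0-z|$ are small. By (6),
$$
|\theta_\sigma-\theta_0|\le C\Big(h+D_0+D_\sigma+\sum_{k<\sigma}D_k^2\Big).
$$
So for small $h$, a run started near enough to $z$ stays in $O$ for $h/\varepsilon$ steps with probability at least $1/2$.

Combine this with condition 5 and compactness. There are $n,h,c>0$ such that, from every point of $\overline\Omega\cap\{s\ge r\}$, with probability at least $c$ no step $k<\tau$ in $[n,h/\varepsilon]$ has $s_k\ge r$. Apply the Markov property at every $n$th visit to $\{s\ge r\}$. A window of $h/\varepsilon$ steps then contains at most $n/c$ visits in expectation. Boundedly many windows cover $[0,\tau_T)$, which proves (13).

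**Step 2: localization.** Take $F,q,O$ as in Lemma A.1, with $q\ge1$ in case (i). Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, supported in $O$ and equal to $1$ near $F$. The sequence $V_k=\chi(\theta_k)D_k^q$ is bounded. By (5), for $k<\tau$,
$$
V_{k+m}=\chi(\theta_k)D_{k+m}^q+O(D_k^{q+1}).
$$
In case (i) we also have $\varepsilon^q\tau_T\le C$. In both cases, Lemma A.1 and (7) give
$$
\mathbb E\sum_{k<\tau_T}\chi(\theta_k)D_k^q\le C\Big(1+\mathbb E\sum_{k<\tau_T}D_k^{q+1}\Big). \tag{14}
$$

**Step 3: covering the edge.** It suffices to treat $1<p<2$. By Lemma 3.1, the open sets $\{\rho_1<1\}$ and $\{\rho_p>1\}$ cover $K$. Write $K=F_-\cup F_+$, with $F_-$ a compact subset of the first and $F_+$ a compact subset of the second.

The corresponding cutoffs satisfy $D^p\le C(\chi_-D+\chi_+D^p+D^2)$ on $\Omega$. Apply (14) to $F_-$ with $q=1$ and to $F_+$ with $q=p$. This gives
$$
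\mathbb E\sum_{k<\tau_T}D_k^p\le C+C\,\mathbb E\sum_{k<\tau_T}D_k^2.
$$
When $D_k$ is below a fixed constant, $CD_k^2\le\frac12D_k^p$, and these terms can be absorbed. The remaining terms are controlled by (13).

Finally, suppose $\rho_1>1$ on a compact set $F$. Choose $q<1$ with $\rho_q>1$ on $F$. Then (14) and the bound just proved give $\varepsilon^q\,\mathbb E\sum_{k<\tau_T}\chi(\theta_k)\le C$. Since $\varepsilon^{-q}=o(1/\varepsilon)$, the second claim follows. ∎

### A.7 Proof of Proposition 4.3

Here $\varepsilon=0$. Choose a compact neighborhood $U'$ of $U$ in $\mathcal M$ on which $\gamma<\kappa<2$, and near which (11) and (12) apply. By Lemma 3.1, $\kappa$ is continuous there. Steps 1–3 hold uniformly for $z\in U'$ and do not use aperiodicity. We write $\kappa=\kappa(z)$, and $\delta_i$ denotes any quantity tending to zero uniformly as $i\to\infty$.

**Step 1: a stopping time.** Define $\bar e(w)=e_z(P_zw)+|w-P_zw|^\kappa$ on $\mathbb R^d$. It is comparable to $|w|^\kappa$, satisfies (2), and is harmonic for the full Jacobians $I-\eta H_\xi(z)$.

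Run $\theta_n$ and $\theta'_n$ with the same batches, and put $u_n=\max(|\theta_n-z|,|\theta'_n-z|)$. Let $w_n$ be any of $\theta_n-\theta'_n$, $\theta_n-z$, or $\theta'_n-z$. Then $w_{n+1}=(I-\eta H_\xi(z))w_n+O(u_n|w_n|)$, so
$$
\mathbb E_n\bar e(w_{n+1})\le(1+Cu_n^\gamma)\,\bar e(w_n). \tag{15}
$$

Fix a large $i$ and suppose $0<u_0<2^{-i}$. Let $T_j=\inf\{n:u_n\ge2^{-j}\}$ and $n_j=\lceil2^{j\gamma/2}\rceil$. For $j>i$, *stage $j$* is the interval $[T_j,T_{j-1})$. It *stalls* if $T_{j-1}>T_j+n_j$.

Let $\mathcal B_j$ be the event that stage $j$ is the first in time to stall, and set $\sigma=T_j+n_j$ on it. Let $\mathcal B$ be the event that no stage stalls, and set $\sigma=T_i$ on it. Then $\sigma$ is a bounded stopping time, and
$$
\sum_{n<\sigma}u_n^\gamma\le C\sum_{j>i}n_j2^{-j\gamma}\le C.
$$
By (15), $\bar e(w_n)\prod_{k<n}(1+Cu_k^\gamma)^{-1}$ is a supermartingale up to $\sigma$. Optional stopping gives, for $j\ge i$,
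$$
\mathbb E|\theta_\sigma-\theta'_\sigma|^\kappa\le C|\theta_0-\theta'_0|^\kappa,\qquad \mathbb P(T_j\le\sigma)\le C(2^ju_0)^\kappa. \tag{16}
$$
Applying (12) from time $T_j$, we obtain for either run
$$
\mathbb E[s(\theta_\sigma)^\gamma;\mathcal B^c]\le C\sum_{j>i}(2^ju_0)^\kappa e^{-cn_j}\le\delta_iu_0^\kappa. \tag{17}
$$
Given $h>0$, fix $i$ with $2^{-i}<h/2$. Bound $\mathbb P(\mathcal B)$ by (16), and use (11) and (17) on $\mathcal B^c$. With $\theta_0'=\theta_0$ this yields
$$
\mathbb P\big(\sup_n|\theta_n-z|>h\big)\le C_h|\theta_0-z|^\kappa. \tag{18}
$$

**Step 2: $e_z$ is almost conserved.** Take $\theta_0=\theta_0'=z+x$ with $x\in N_z$, and put $x_n=P_z(\theta_n-z)$. The tangent increments are $O(u_n^2)$. So on $\mathcal B$,
$$
2^{-i}\le|\theta_\sigma-z|\le C2^{-i},\qquad |(I-P_z)(\theta_\sigma-z)|\le C\sum_{j>i}n_j4^{-j}\le C2^{-3i/2}. \tag{19}
$$
Also $x_{n+1}=A_\xi x_n+O(u_n^2)$, so (2) gives $|\mathbb E_ne_z(x_{n+1})-e_z(x_n)|\le Cu_n^{\kappa+\gamma}$. By (16),
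$$
\mathbb E\sum_{n<\sigma}u_n^{\kappa+\gamma}\le C|x|^\kappa\sum_{j>i}n_j2^{-j\gamma}\le\delta_i|x|^\kappa.
$$
On $\mathcal B_j$ we have $|x_\sigma|\le s(\theta_\sigma)+C4^{-j}$. By (16) and (17), $\mathbb E[e_z(x_\sigma);\mathcal B^c]\le\delta_i|x|^\kappa$. Hence
$$
\big|\mathbb E[e_z(x_\sigma);\mathcal B]-e_z(x)\big|\le\delta_i|x|^\kappa. \tag{20}
$$
Fix one large $i$ in (19) and (20). We obtain $b_0>0$ such that, for small $x$,
$$
\mathbb P\big(\sup_ns_n>2b_0\big)\ge c|x|^\kappa. \tag{21}
$$

**Step 3: equicontinuity.** Put $f(z,\theta)=\mathbb E[\varphi(\theta_\infty-z,\omega)\mid\theta_0=\theta]$. It is bounded, and uniformly continuous by Lemma A.2. Since $\varphi$ vanishes for small displacements, (11) gives $|f(z,\theta)|\le Cs(\theta)^\gamma$ near $z$.

Discarding the first $\sigma$ iterates changes $\omega$ by at most $C2^{-i}$. By (18), this affects $\varphi$ only on an event of probability at most $Cu_0^\kappa$. The Markov property and (17) therefore give
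$$
\big|f(z,\theta_0)-\mathbb E[f(z,\theta_\sigma);\mathcal B]\big|\le\delta_iu_0^\kappa. \tag{22}
$$
Discarding a single iterate gives, in the same way,
$$
f(z,\theta_0)=\mathbb Ef(z,\theta_1)+o(|\theta_0-z|^\kappa). \tag{23}
$$

For every $\delta'>0$, uniform continuity gives $|f(z,\theta)-f(z,\theta')|\le\delta'+C_{\delta'}|\theta-\theta'|^\kappa$. Apply this at time $\sigma$, and use (16) and (22):
$$
|f(z,\theta_0)-f(z,\theta'_0)|\le(\delta_i+C2^{i\kappa}\delta')u_0^\kappa+C_{\delta'}|\theta_0-\theta_0'|^\kappa.
$$
Choose $i$ large and then $\delta'$ small. The range $u_0\ge2^{-i}$ is covered by uniform continuity. Thus $w\mapsto f(z,z+w)$ satisfies (3) on a ball in $\mathbb R^d$.

**Step 4: the limit.** Let $z\in U$ be aperiodic. By Step 3, the functions $2^{i\kappa}f(z,z+2^{-i}w)$ are precompact for locally uniform convergence. By (23), each limit is harmonic on $N_z$. By Lemma 3.2, it equals a multiple of $e_z$ there. Hence there are bounded numbers $c_i$ such that
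$$
|f(z,\theta)-c_ie_z(P_z(\theta-z))|\le\delta_i2^{-i\kappa} \tag{24}
$$
for all $\theta$ satisfying the bounds in (19).

Lemma 3.2 and the equicontinuity in (2) also show that $e_{z'}\circ P_{z'}\to e_z\circ P_z$ as $z'\to z$. After enlarging $\delta_i$, estimate (24) therefore holds with $z$ replaced by any $z'$ in some neighborhood $W_i$ of $z$.

Insert (24) into (22), and use (16) and (20). For $z'\in W_i$ and $x\in N_{z'}$ with $0<|x|<2^{-i}$,
$$
\left|\frac{f(z',z'+x)}{e_{z'}(x)}-c_i\right|\le\delta_i.
$$
So the ratio converges as $(z',x)\to(z,0)$. The limit is a positive linear functional of $\varphi$, and the Riesz representation theorem gives $\nu_z$. ∎

### A.8 Proof of Theorem 4.4 and Corollary 4.5

**Step 1: catapults start near $U$.** Fix a small $r>0$ and divide the trajectory into *moves*. From a point with $s<r$, the next move is one *plain step*. From a point with $s\ge r$, the next move is a *catapult*, which runs until $s\le\sqrt\varepsilon$. By (5), each catapult starts with $r\le s\le Cr$.

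By Lemma 4.2, for $1<p<2$,
$$
\mathbb E\#\{k<\tau_T:s_k>\sqrt\varepsilon\}\le C\varepsilon^{-p/2}=o(1/\varepsilon). \tag{25}
$$
We claim that, for every $\delta>0$,
$$
\lim_{r\to0}\limsup_{\varepsilon\to0}\mathbb P(\text{a catapult starts before }\tau_T\text{ at distance}>\delta\text{ from }U)=0. \tag{26}
$$

Let $F=\{z\in K:\operatorname{dist}(z,U)\ge\delta/2\}$. Choose $1<p<q<2$ with $\rho_q<1$ on $F$, and take $O$ from Lemma A.1. Call $k$ a *departure* if $s_{k-1}\le\sqrt\varepsilon<s_k$. At a departure, $D_k\le C\sqrt\varepsilon$. By (10), the run from it reaches $\{s\ge r\}$ within $O$, before finishing, with probability at most $C\varepsilon^{q/2}r^{-q}$. By (25), the probability that any departure does so tends to zero.

Between the start of a catapult and the preceding departure, (6) bounds all displacements by
$$
Cr+C\varepsilon\#\{k<\tau_T:s_k>\sqrt\varepsilon\}+Cr^{1/2}\sum_{k<\tau_T}D_k^{3/2}.
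$$
This bound tends to zero in probability in the iterated limit. When it is small and the catapult starts farther than $\delta$ from $U$, that whole stretch lies in $O$. This proves (26).

**Step 2: the clock.** By Lemma A.2, there is $\delta(\varepsilon)\to0$ bounding both the failure probability and the discrepancy of records for runs coupled from a common start. Let $r=r(\varepsilon)\to0$ so slowly that $\sqrt\varepsilon+\delta(\varepsilon)=o(r^2)$ and the probability in (26) tends to zero for all $\delta$ and $T$.

Give each plain step the duration $\eta\varepsilon$. Give a catapult starting at $z+x$, with $z\in U'$ and $x\in N_z$, the duration $e_z(x)$. This duration is known at the start of the move and lies between $cr^2$ and $Cr^\gamma$. Transferring (18) and (21) by the coupling gives, conditionally on the past,
$$
\begin{aligned}
\mathbb P(\text{it stays in }\Omega\text{ and }|\Delta|>h)&\le C_he_z(x),\\
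\mathbb P(\text{it leaves }\Omega\text{ or reaches height }b_0)&\ge c\,e_z(x),\\
\mathbb E\varphi(\Delta,\omega)&=f(z,z+x)+o(e_z(x)).
\end{aligned} \tag{27}
$$
Here $\Delta$ is the change of $\Phi(\theta)$ during the catapult, $\omega$ is its clearance, and $\varphi\in C_c(E)$ is Lipschitz.

Let $\mathsf t^\varepsilon_a$ and $\ell^\varepsilon_a$ be the total durations of plain steps and of catapults completed by clock time $a$. Let $Y^\varepsilon_a$ be $\Phi(\theta)$ after the last completed move. Stop these processes at the start $\zeta^\varepsilon$ of the first move that leaves $\Omega$ or is a catapult with $z\notin U'$. The latter occurs before $\tau_T$ with vanishing probability.

The second line of (27), together with (13), gives
$$
\mathbb E[\text{total duration of catapults started before }\tau_T]\le C_T. \tag{28}
$$
Indeed, all but one of those that leave $\Omega$ or reach height $b_0$ contain a step $k<\tau_T$ with $s_k\ge b_0$.

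**Step 3: tightness and motion.** Fix a clock horizon $A$ and put $T=A+1$. By (25), with probability tending to one, all moves completed by clock time $A$ end before $\tau_T$.

The errors in (6) over plain steps sum to at most $Cr^{1/2}\sum_{k<\tau_T}D_k^{3/2}$, which tends to zero in probability. Let $a_j$ be the completion time of catapult $j$. Uniformly on $[0,A]$, in probability,
$$
Y^\varepsilon_a=z_0-\int_0^ag(Y^\varepsilon_{b-})\,d\mathsf t^\varepsilon_b+\sum_{a_j\le a}\Delta_j+o(1). \tag{29}
$$

During a catapult, $\varepsilon\le D_k^2$. So (6) bounds $|\Delta_j|$ by $C\sum D_k^2$, summed over that catapult. For $1/2<\alpha<1$ it follows that
$$
\sum_{a_j\le A}|\Delta_j|^\alpha\le C\sum_{k<\tau_T}D_k^{2\alpha},
$$
and the right side has bounded expectation. In particular, the jumps of size at most $h$ have total size tending to zero in probability as $h\to0$, uniformly as $\varepsilon\to0$.

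By (27), jumps larger than $h$ arrive at a bounded rate. Their number is tight. The probability that two occur within $\delta$ of each other, or that one occurs before $\delta$, is $O_h(\delta)+o(1)$.

The processes $\mathsf t^\varepsilon$ and $\ell^\varepsilon$ are within $o(1)$ of $1$-Lipschitz functions. Hence $(Y^\varepsilon,\mathsf t^\varepsilon,\ell^\varepsilon)$ is tight in the Skorokhod topology. Pass to a subsequence along which it converges jointly with $\zeta^\varepsilon\in[0,\infty]$ and the point measure of the triples $(a_j,\Delta_j,\omega_j)$. Use a Skorokhod representation.

Since $\mathsf t$ and $\ell$ are continuous and $Y$ has countably many jumps, integrals of continuous functions of $Y^\varepsilon$ against either clock converge. In (29), first pass to the limit in the jumps larger than $h$, and then let $h\to0$. With Fatou's lemma, this proves property 1.

**Step 4: the threshold.** The second part of Lemma 4.2 shows that $d\mathsf t$ gives no mass to $\{\rho_1(Y)>1\}$. By (26), $d\ell$ is carried by $\{Y\in U\}$, and every jump starts in $U$.

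The last move is either a plain step of length $O(r)$ out of $\Omega$, or a catapult starting near $U$. Hence $Y_\zeta\in U\cup\partial\Omega$ when $\zeta<\infty$. By (25) and (28), $\mathbb P(\zeta>A,\ \mathsf t_A<T)\to0$ as $A\to\infty$. This proves property 2.

**Step 5: the jump law.** For Lipschitz $\varphi\in C_c(E)$, subtract from each $\varphi(\Delta_j,\omega_j)$ its conditional mean. Include the final catapult, for which $\varphi=0$ if it leaves $\Omega$. The sum over $a_j\le a$ is a martingale in $a$. By (27), its second moment is at most $C(a+1)$.

Up to $o(1)$, the subtracted sum is the integral of $f(z_j,z_j+x_j)/e_{z_j}(x_j)$ against $d\ell^\varepsilon$. This ratio is bounded, by (18). By Proposition 4.3, it tends to $\nu_{Y_b}(\varphi)$ whenever $a_j\to b$, provided $Y$ is continuous at $b$ and $Y_b$ is aperiodic. These conditions hold $d\ell$-almost everywhere. So the integral converges to $\int_0^a\nu_{Y_b}(\varphi)\,d\ell_b$.

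The second-moment bound passes the martingale property to the limit, in the filtration generated by the limiting processes and marks. Uniform approximation extends it to all $\varphi\in C_c(E)$. This proves property 3.

**Step 6: training time.** By (25), catapults occupy $o(1)$ training time. With property 2, this gives $\eta\varepsilon\tau\to\mathsf t_\zeta$.

For all but countably many $t<\mathsf t_\zeta$, the function $a(\cdot)$ is continuous at $t$ and $Y$ is continuous at $a(t)$. For such $t$, whenever step $\lfloor t/(\eta\varepsilon)\rfloor$ is plain, its clock time tends to $a(t)$ and its position tends to $Z_t$. The times belonging to other steps have measure $o(1)$. Bounded convergence completes the proof of the theorem.

The equation in Corollary 4.5 is property 1 after the time change. Property 2 gives $\rho_1(Z_t)\le1$ for almost every $t$, and right continuity extends this to every $t$.

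Finally, suppose $\rho_1(Z_{t-})<1$. The point $Z_{t-}$ is the left limit of $Y$ at $a(t-)$. By property 2, $Y$ does not jump at that time and $\ell$ is constant near it. Hence $a(t)=a(t-)$ and $\Delta Z_t=0$. ∎

### A.9 Proof of Proposition 4.6

(i) Linear independence gives condition 1, with $N_z=\operatorname{span}\{g_i\}$ and $H_\xi=b^{-1}\sum_{i\in\xi}g_ig_i^\top$.

The indicators of the $b$-element subsets span $\mathbb R^n$. So a subspace of $N_z$ invariant under all $H_\xi$ is invariant under each $g_ig_i^\top$. If nonzero, it contains some $g_i$, and by connectivity it contains all of them. This proves irreducibility.

Take a batch containing an edge of the graph. Its Gram matrix is positive definite and not scalar. So $H_\xi$ has two distinct positive eigenvalues, which proves nondegeneracy.

If condition 3 failed, then $P_zz$ would lie in $\bigcap_\xi\operatorname{span}\{g_i:i\in\xi\}=\{0\}$. This contradicts $\langle g_i,z\rangle\ne0$.

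(ii) Conditions 1–4 are open along the manifold and hold on $F$, by Lemma 3.1. Restrict $\mathcal M$ so that they hold everywhere. Lemma A.1 does not use condition 5, so it applies.

Let $F'$ be a compact neighborhood of $F$ in $\mathcal M$, and put $F_+=F'\cap\{\rho_1\ge1\}$. Since $\rho_2>1$ on $F_+$, Lemma A.1(ii) with $\varepsilon=0$ gives $\delta>0$ such that, within $2\delta$ of $F_+$, some block of batches at least doubles $s^2$. Starting off $\mathcal M$, repeat such blocks. Since $\Omega$ is bounded, the orbit leaves $\overline\Omega$ or reaches distance $2\delta$ from $F_+$.

In the second case, apply Lemma A.1(i) with $q=1$ to $F_-=\{z\in F':\operatorname{dist}(z,F_+)\ge\delta\}$. Near $F_-$, some block at least halves $s$. Repeating such blocks moves the orbit by at most $Cs$ in total. If $\Omega$ is a small enough neighborhood of $F$, the orbit stays near $F_-$ and converges to a point of $F_-$, where $\rho_1<1$. That point lies in $K$ unless the orbit leaves $\overline\Omega$. ∎

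### A.10 Proof of Theorem 5.1

**An invariant region.** Put $\Psi=4u^2+(v^2-\frac{15}8)^2$ and $\Omega=\{\Psi<\frac1{18},\ v>0\}$. On $\overline\Omega$ we have $u^2\le\frac1{72}$ and $1.6<v^2<\frac{19}9$.

For $\varepsilon=0$, one step is $u'=u(1-\xi v^2)$ and $v'=v(1-\xi u^2)$. Therefore
$$
\Psi'-\Psi=\xi u^2v^2\Big[4(\xi v^2-2)-(2-\xi u^2)\big(v^2+v'^2-\tfrac{15}4\big)\Big].
$$
Using $0\le v^2-v'^2\le2u^2v^2$ and $|v^2-\frac{15}8|<\frac14$, the bracket is at most $-\frac12+10u^2\le-\frac13$. So $\Psi$ does not increase.

**The assumptions.** Conditions 1–3 are immediate. The Lyapunov exponent is $\frac12\log[(v^2-1)(0.9v^2-1)]$, which is negative near $K$. This is condition 4. Also $\rho_1=0.95v^2-1$ on $K$.

For condition 5, always take $\xi=1$. The decrease of $\Psi$ gives $\sum u_k^2<\infty$, so the orbit converges to some $(0,v_\infty)$. Since $u_k$ never vanishes, we must have $v_\infty^2\le2<v_*^2$.

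At $v_*$ the multipliers are $-21/19$ and $-17/19$. Their moduli are multiplicatively independent, so $(0,v_*)$ is aperiodic.

**No exit.** Let $\Psi_*=\Psi(0,v_*)=(35/152)^2<\frac1{18}$, and fix $\delta>0$ with $\Psi_*+2\delta<\frac1{18}$. A regularized step raises $\Psi$ by at most $C\varepsilon$.

Consider the steps at which $\Psi\ge\Psi_*+\delta$. If $|u|\le\sqrt\varepsilon$ and $v^2<\frac{15}8$, the step does not raise $\Psi$ for small $\varepsilon$, because the regularizer increases $v$. All other such steps have $|u|>\sqrt\varepsilon$ or lie near a fixed compact subset of $\{\rho_1>1\}$. By Lemma 4.2, their expected number before $\tau_T$ is $o(1/\varepsilon)$.

So $\Psi<\Psi_*+2\delta$ up to any fixed training time, with probability tending to one. Every limit therefore has $\zeta=\mathsf t_\zeta=\infty$, and all its clearances are positive.

**Identification.** Write $Y=(0,y)$. Since $v_{k+1}\le v_k+\varepsilon$, estimate (25) shows that all jumps of $y$ are downward. Thus $y$ increases only through $d\mathsf t$, which is carried by $\{y\le v_*\}$. Hence $y\le v_*$ always, and $y=v_*$ for $d\ell$-almost every time.

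By property 3, the jumps have compensator $\nu_{(0,v_*)}\otimes d\ell$. A marked point process with compensator $\nu\otimes d\ell$, where $\ell$ is continuous, is a Poisson process of intensity $\nu$ run at time $\ell$, possibly on an enlarged space (Kallenberg, 2021). Therefore
$$
y_a=v_0+\mathsf t_a-S(\ell_a).
$$
The jumps are summable, and they must occur because $y$ is bounded while $\mathsf t_a\to\infty$. So $S$ is a nonzero driftless subordinator with the stated Lévy measure.

For $t\le t_*$ the formula follows from Corollary 4.5. Let $t>t_*$ and $l=\ell_{a(t)}$. The constraint $y\le v_*$ gives $S(l)\ge t-t_*$. Since $y=v_*$ for $d\ell$-almost every time, $S(l')\le t-t_*$ for almost every $l'<l$. Hence
$$
S(l-)\le t-t_*\le S(l).
$$
The closed range of a driftless subordinator has Lebesgue measure zero. So for almost every $t$ both inequalities are strict, and $l$ is the first passage time of $S$ over $t-t_*$. All subsequential limits thus have the stated law, and the whole family converges. ∎
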